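# Busemann Functions in the Wasserstein Space: A Short Proof of the Transport Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busemann functions play the role of linear forms on metric spaces, and have recently been used to project probability distributions onto the real line. Bonet, Cazelles, Drumetz and Courty showed that, along any geodesic ray of the Wasserstein space, the Busemann function is the value of an optimal transport problem. Their proof follows minimizers to infinity by a weak compactness argument. In this work, we prove the same formula, under the same assumptions, from a two-sided Hilbert space inequality applied at a single finite time. No limit of couplings is taken, and the argument gives an explicit rate of convergence. The closed-forms for one-dimensional and Gaussian distributions then follow by substitution. We also give a short derivation of the conditions under which a geodesic is a ray.

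## 1 INTRODUCTION

Busemann (1955) attached to every geodesic ray of a metric space a function which acts as a renormalized distance to the end of the ray. In a Euclidean space this function is affine. In curved spaces it serves as a substitute for linear coordinates, for instance in Principal Component Analysis of hyperbolic data (Chami et al., 2021).

On spaces of probability distributions endowed with an Optimal Transport (OT) metric, geodesic rays were studied by Kloeckner (2010) and Bertrand and Kloeckner (2012), and Busemann functions by Zhu et al. (2021). Closed-forms in dimension one and between Gaussians appear in (Bonet, 2023, Propositions 9.3 and 9.4). Bonet et al. (2026, Proposition 3) then obtained the general result: for every ray of $\mathcal P_2(\mathbb R^d)$, the Busemann function is the infimum of a linear functional over a set of couplings.

The difficulty in this result is to exchange a limit in time with an infimum over couplings. The proof of Bonet et al. (2026), which is the only one we know of, establishes tightness of the couplings and existence of minimizers, expands the distance asymptotically, and passes to the limit along a weakly convergent subsequence of minimizers. The one-dimensional and Gaussian formulas each require a further asymptotic expansion.

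**Contributions.** We show that the exchange can be avoided. At each time $t\ge1$, the Cauchy–Schwarz inequality bounds the renormalized distance from below by the expected limit. The arithmetic–geometric mean inequality bounds it from above by the same quantity plus $O(1/t)$. This proves the general formula (Proposition 2). The complete argument consists of the gluing construction of Section 2.1 and of Appendices A.1.1 and A.2.1. It uses only two outside facts, the existence of optimal couplings and of conditional laws. The remaining statements recover the ray criteria and the closed-forms of Bonet et al. (2026), and are not needed for the main proof.

## 2 WASSERSTEIN SPACE

In this section, we describe the Wasserstein distance in terms of random vectors, and then use this description to study geodesic rays.

### 2.1 Wasserstein Distance

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product. Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures $\mu$ for which $M(\mu):=(\int|x|^2\,\mathrm d\mu)^{1/2}$ is finite. The Wasserstein distance is given by

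$$
\mathrm W_2^2(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int|x-y|^2\,\mathrm d\gamma(x,y),
\tag{1}
$$

where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The set $\Pi_o(\mu,\nu)$ of minimizers is non-empty (Villani, 2009, Theorem 4.1).

Square-integrable random vectors on a probability space $(\Omega,\mathbb P)$ form a Hilbert space, with $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\mathbb E|X|^2$. If $X\sim\mu$ and $Y\sim\nu$, then $\mathrm W_2(\mu,\nu)\le\|X-Y\|$. When equality holds, we call $(X,Y)$ an *optimal pair*, and $Y$ a *partner* of $X$.

**Gluing.** *After enlarging the probability space, any $X\sim\mu$ has a partner with any prescribed law $\nu\in\mathcal P_2(\mathbb R^d)$.*

Indeed, write an optimal coupling as $\mu(\mathrm dx)K(x,\mathrm dy)$ with $K$ a probability kernel (Ambrosio et al., 2008, Theorem 5.3.1). Endow $\Omega\times\mathbb R^d$ with $\mathbb P(\mathrm d\omega)K(X(\omega),\mathrm dy)$ and set $Y(\omega,y)=y$. Random vectors already defined on $\Omega$ keep their joint law, so we make such enlargements without further mention. This is the classical construction behind the triangle inequality for $\mathrm W_2$.

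**Particular Cases.** The corollaries, but not the main proof, use three standard facts.

* **(F1)** Let $X\sim\mu$ with $\mu$ absolutely continuous, and $S\in L^2(\mu;\mathbb R^d)$. The pair $(X,S(X))$ is optimal if and only if $S=\nabla\psi$ $\mu$-a.e. for a convex $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. For each target law, the optimal coupling is unique and induced by such a map, the Monge map (Brenier, 1991; Villani, 2003, Theorem 2.12).

* **(F2)** On $\Omega=(0,1)$ with the Lebesgue measure, any two non-decreasing square-integrable functions form an optimal pair (Villani, 2003, Theorem 2.18). This applies to the quantile function $F_\mu^{-1}$ of $\mu\in\mathcal P_2(\mathbb R)$, which is non-decreasing, left-continuous and has law $\mu$.

* **(F3)** For positive semi-definite matrices $S$ and $\Sigma$ (Givens and Shortt, 1984; Gelbrich, 1990),
$$
\mathrm W_2^2\big(\mathcal N(a,S),\mathcal N(m,\Sigma)\big)=|a-m|^2+\operatorname{Tr}\big(S+\Sigma-2(\Sigma^{\frac12}S\Sigma^{\frac12})^{\frac12}\big).
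$$
If $\Sigma_0$ is positive definite, the Monge map from $\mathcal N(m_0,\Sigma_0)$ to $\mathcal N(m_1,\Sigma_1)$ is $x\mapsto m_1+A(x-m_0)$, where $A=\Sigma_0^{-\frac12}(\Sigma_0^{\frac12}\Sigma_1\Sigma_0^{\frac12})^{\frac12}\Sigma_0^{-\frac12}$ satisfies $A\Sigma_0A=\Sigma_1$.

### 2.2 Geodesic Rays on $(\mathcal P_2(\mathbb R^d),\mathrm W_2)$

A geodesic ray of speed $\kappa>0$ is a curve $(\mu_t)_{t\ge0}$ such that $\mathrm W_2(\mu_s,\mu_t)=\kappa|t-s|$ for all $s,t\ge0$. We assume nothing beyond this metric definition. It already forces the particles of any optimal coupling between $\mu_0$ and $\mu_1$ to continue in straight lines.

**Lemma 1.** *Let $(\mu_t)_{t\ge0}$ be a geodesic ray, $(X_0,X_1)$ any optimal pair with laws $\mu_0,\mu_1$, and $V=X_1-X_0$. For $t\ge1$, every partner of $X_1$ with law $\mu_t$ equals $X_0+tV$ almost surely. In particular, $X_0+tV\sim\mu_t$.*

The representation of rays by random straight lines is known, see (Bertrand and Kloeckner, 2012, Proposition 3.1) and (Zhu et al., 2021, Corollary 3.5). To stay self-contained, we prove Lemma 1 by the usual equality case of the triangle inequality, as in (Ambrosio et al., 2008, Section 7.2).

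Conversely, one can ask which straight-line motions give rays.

**Proposition 1.** *Let $(X_0,X_1)$ be an optimal pair with $V=X_1-X_0\neq0$. The laws of $X_0+tV$, $t\ge0$, form a geodesic ray if and only if $(X_0,V)$ is an optimal pair.*

From this we recover the criteria of Bonet et al. (2026, Propositions 1 and 2).

**Corollary 1.** *Let $\mu_0\ne\mu_1$ belong to $\mathcal P_2(\mathbb R^d)$.*

*(i) Suppose that $\mu_0$ is absolutely continuous, and let $\mathrm T$ be the Monge map to $\mu_1$. The curve $t\mapsto((1-t)\mathrm{Id}+t\mathrm T)_\#\mu_0$ is a ray if and only if $\mathrm T=\nabla u$ $\mu_0$-a.e. with $u-\frac12|\cdot|^2$ convex.*

*(ii) Suppose that $d=1$, and let $F_0^{-1},F_1^{-1}$ be the quantile functions. Some ray passes through $\mu_0$ and $\mu_1$ at times $0$ and $1$ if and only if $F_1^{-1}-F_0^{-1}$ is non-decreasing.*

The counterpart of (i) for extension to a bounded time interval is in (Gallouët et al., 2024, Section 4). The use of quantile functions to extend geodesics goes back to Kloeckner (2010).

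## 3 BUSEMANN FUNCTION

In this section, we start from the Busemann function of a Hilbert space. We then transfer its computation to the Wasserstein space, and deduce the closed-forms.

### 3.1 Background on the Busemann Function

Given a ray $c$ of speed $\kappa$ in a metric space, its Busemann function at $y$ is the limit of $d(c(t),y)-\kappa t$ as $t\to\infty$. In a real Hilbert space, this limit can be read from an elementary estimate: for $\|V\|=\kappa>0$, any vector $Z$ and any $t>0$,

$$
\frac{\langle V,Z\rangle}{\kappa}\ \le\ \|Z+tV\|-\kappa t\ \le\ \frac{\langle V,Z\rangle}{\kappa}+\frac{\|Z\|^2}{2\kappa t}.
\tag{2}
$$

We will take $Z=X_0-Y$ with $X_0\sim\mu_0$ and $Y\sim\nu$. The lower bound has no error term, and the error in the upper bound is controlled by the marginals alone. Both bounds therefore survive an infimum over couplings.

### 3.2 Busemann on the Wasserstein Space

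For a geodesic ray $(\mu_t)_{t\ge0}$ of speed $\kappa$ and $\nu\in\mathcal P_2(\mathbb R^d)$, set

$$
B^\mu(\nu)=\lim_{t\to\infty}\ \mathrm W_2(\mu_t,\nu)-\kappa t .
$$

Let $\Gamma(\mu_0,\mu_1,\nu)$ be the set of probability measures on $(\mathbb R^d)^3$ whose first two coordinates have joint law in $\Pi_o(\mu_0,\mu_1)$ and whose third coordinate has law $\nu$.

**Proposition 2 (Main result).** *For every geodesic ray $(\mu_t)_{t\ge0}$ in $\mathcal P_2(\mathbb R^d)$ and every $\nu\in\mathcal P_2(\mathbb R^d)$, the limit $B^\mu(\nu)$ exists and*

$$
B^\mu(\nu)=\inf_{\tilde\gamma\in\Gamma(\mu_0,\mu_1,\nu)}\ -\kappa^{-1}\int (x_1-x_0)\cdot(y-x_0)\ \mathrm d\tilde\gamma(x_0,x_1,y).
\tag{3}
$$

*The infimum is unchanged if the law of $(x_0,x_1)$ is fixed to be any given $\gamma^*\in\Pi_o(\mu_0,\mu_1)$. Moreover, for all $t\ge1$,*

$$
0\ \le\ \mathrm W_2(\mu_t,\nu)-\kappa t-B^\mu(\nu)\ \le\ \frac{\big(M(\mu_0)+M(\nu)\big)^2}{2\kappa t}.
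\tag{4}
$$

Formula (3) is Proposition 3 of Bonet et al. (2026). The estimate (4) is a by-product of our proof. It is asymptotically sharp for $d\ge2$: if $\mu_t=\delta_{te_1}$ and $\nu=\delta_{e_2}$ with $e_1,e_2$ orthonormal, it reads $0\le\sqrt{t^2+1}-t\le\frac1{2t}$.

**Relation to Earlier Proofs.** We share the gluing construction with Bonet et al. (2026, Lemma 1), and Bertrand and Kloeckner (2012, Lemma 3.3) use it in the same way. Inequality (2) replaces the rest of the original argument: the tightness lemma, the lemma on existence of minimizers in $\Gamma$, the expansion of the square root, the extraction of a subsequence, and the weak limit of an unbounded integrand.

Treating measures as laws of Hilbert space elements is a standard device, often associated with P.-L. Lions. Computing the Busemann function of a quotient from a lifted ray also has precedents, for instance in (Dal'bo et al., 2012) for quotients of Hadamard manifolds.

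Formula (3) reduces to a single OT problem with two marginals. To state it, we use the maximal correlation (see *e.g.* Ekeland et al., 2012),

$$
\mathrm C(\rho,\nu):=\max_{\gamma\in\Pi(\rho,\nu)}\int v\cdot y\ \mathrm d\gamma(v,y)=\tfrac12\big(M(\rho)^2+M(\nu)^2-\mathrm W_2^2(\rho,\nu)\big).
\tag{5}
$$

**Corollary 2.** *In the setting of Proposition 2, let $(X_0,X_1)$ be an optimal pair with laws $\mu_0,\mu_1$, and let $\rho$ be the law of $V=X_1-X_0$. The infimum in (3) is attained, and*

$$
\kappa B^\mu(\nu)=\langle V,X_0\rangle-\mathrm C(\rho,\nu).
\tag{6}
$$

*If $X_1=\mathrm T(X_0)$ for a map $\mathrm T$, then*

$$
\kappa B^\mu(\nu)=\inf_{\gamma\in\Pi(\mu_0,\nu)}-\int(\mathrm T(x_0)-x_0)\cdot(y-x_0)\ \mathrm d\gamma(x_0,y).
\tag{7}
$$

*If $\mu_0=\delta_{x_0}$, then*

$$
\kappa B^\mu(\nu)=\inf_{\gamma\in\Pi(\mu_1,\nu)}-\int(x_1-x_0)\cdot(y-x_0)\ \mathrm d\gamma(x_1,y).
\tag{8}
$$

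Formulas (7) and (8) give Corollaries 4 and 5 of Bonet et al. (2026). The law $\rho$ is the asymptotic measure of the ray in the sense of Bertrand and Kloeckner (2012, Definition 4.1).

### 3.3 Closed-forms of the Busemann Function

By (5) and (6), a closed-form for $\mathrm W_2(\rho,\nu)$ yields one for $B^\mu(\nu)$. Propositions 4 and 5 of Bonet et al. (2026) follow in this way, with no further asymptotic expansion.

**Corollary 3.** *Let $(\mu_t)_{t\ge0}$ be a ray of speed $\kappa$ in $\mathcal P_2(\mathbb R)$. For all $\nu\in\mathcal P_2(\mathbb R)$,*

$$
\kappa B^\mu(\nu)=-\big\langle F_1^{-1}-F_0^{-1},\,F_\nu^{-1}-F_0^{-1}\big\rangle_{L^2([0,1])}.
$$

**Corollary 4.** *Let $(\mu_t)_{t\ge0}$ be a ray of speed $\kappa$ with $\mu_0=\mathcal N(m_0,\Sigma_0)$, $\mu_1=\mathcal N(m_1,\Sigma_1)$ and $\Sigma_0$ positive definite. Let $A$ be as in (F3). For all $\nu=\mathcal N(m,\Sigma)$,*

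$$
\begin{aligned}
\kappa B^\mu(\nu)={}&-(m_1-m_0)\cdot(m-m_0)+\operatorname{Tr}\big(\Sigma_0(A-I_d)\big)\\
&-\operatorname{Tr}\Big(\big(\Sigma^{\frac12}(\Sigma_0-\Sigma_0A-A\Sigma_0+\Sigma_1)\Sigma^{\frac12}\big)^{\frac12}\Big).
\end{aligned}
$$

The proof also explains the matrix $\Sigma_0-\Sigma_0A-A\Sigma_0+\Sigma_1$: it is the covariance of the velocity $V$.

## 4 CONCLUSION

We derived the transport formula for Busemann functions on $\mathcal P_2(\mathbb R^d)$ from gluing and elementary Hilbert space inequalities. The argument takes place at a fixed time, so it needs no convergence of couplings and gives a rate. The known closed-forms are instances of one OT problem, between the velocity distribution of the ray and the measure at which the function is evaluated.

## A PROOFS

### A.1 Proofs of Section 2

#### A.1.1 Proof of Lemma 1

Let $X_t\sim\mu_t$ be a partner of $X_1$; one exists by gluing. Then

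$$
\kappa t=\mathrm W_2(\mu_0,\mu_t)\le\|X_t-X_0\|\le\|X_t-X_1\|+\|V\|=\kappa(t-1)+\kappa .
$$

The triangle inequality is thus an equality. In a Hilbert space, this forces $X_t-X_1$ to be a non-negative multiple of $V\ne0$. Comparing norms gives $X_t-X_1=(t-1)V$, that is, $X_t=X_0+tV$. ∎

#### A.1.2 Proof of Proposition 1

Let $\mu_t$ be the law of $X_0+tV$, and $\kappa=\|V\|=\mathrm W_2(\mu_0,\mu_1)$. For $s,t\ge0$,

$$
|\mathrm W_2(\mu_0,\mu_t)-\mathrm W_2(\mu_0,\mu_s)|\le\mathrm W_2(\mu_s,\mu_t)\le\kappa|t-s| .
$$

Hence the curve is a ray if and only if $\mathrm W_2(\mu_0,\mu_t)=\kappa t$ for all $t\ge0$, that is, if and only if every pair $(X_0,X_0+tV)$ is optimal.

By gluing, a pair $(X_0,Z)$ is optimal if and only if $\|X_0-Z\|\le\|X'-Z\|$ for every $X'\sim\mu_0$ on every enlargement of the probability space. Since $\|X'\|=\|X_0\|$, this inequality means $\langle X_0-X',Z\rangle\ge0$. For the same reason,

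$$
\langle X_0-X',X_0+tV\rangle=\tfrac12\|X_0-X'\|^2+t\,\langle X_0-X',V\rangle .
$$

The right-hand side is non-negative for all $t\ge0$ if and only if $\langle X_0-X',V\rangle\ge0$. Requiring this for every $X'$ is exactly the optimality of $(X_0,V)$. ∎

#### A.1.3 Proof of Corollary 1

(i) Take $X_0\sim\mu_0$ and $V=(\mathrm T-\mathrm{Id})(X_0)$. By Proposition 1 and (F1), the curve is a ray if and only if $\mathrm T-\mathrm{Id}=\nabla\psi$ $\mu_0$-a.e. with $\psi$ convex. Set $u=\psi+\frac12|\cdot|^2$.

(ii) On $\Omega=(0,1)$, take $X_0=F_0^{-1}$ and $X_1=F_1^{-1}$, which form an optimal pair by (F2). If $V=X_1-X_0$ is non-decreasing, then $(X_0,V)$ is optimal by (F2), and Proposition 1 provides a ray.

Conversely, consider a ray with quantile functions $F_t^{-1}$, and let $t\ge1$. By (F2), $F_t^{-1}$ is a partner of $X_1$. Lemma 1 gives $F_t^{-1}=X_0+tV$ almost everywhere, hence everywhere on $(0,1)$ by left-continuity. Thus $V$ is the pointwise limit of the non-decreasing functions $F_t^{-1}/t$, and is non-decreasing. ∎

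### A.2 Proofs of Section 3

#### A.2.1 Proof of Proposition 2

We first check (2). By the Cauchy–Schwarz and arithmetic–geometric mean inequalities,

$$
\frac{\langle V,Z+tV\rangle}{\kappa}\le\|Z+tV\|\le\frac{\|Z+tV\|^2+\kappa^2t^2}{2\kappa t}.
$$

Expanding the outer terms with $\|V\|=\kappa$ and subtracting $\kappa t$ gives (2).

Now fix $\gamma^*\in\Pi_o(\mu_0,\mu_1)$ and $t\ge1$. Consider all triples $(X_0,X_1,Y)$ with $(X_0,X_1)\sim\gamma^*$ and $Y\sim\nu$. Write $V=X_1-X_0$, and let $I$ be the infimum of $\kappa^{-1}\langle V,X_0-Y\rangle$ over these triples. Every triple satisfies $\|V\|=\kappa$ and $\|X_0-Y\|\le R:=M(\mu_0)+M(\nu)$, so $I$ is finite. By Lemma 1, every triple also satisfies $X_0+tV\sim\mu_t$.

*Lower bound.* Take $(X_0,X_1)\sim\gamma^*$, and let $Y\sim\nu$ be a partner of $X_0+tV$. The left inequality in (2), with $Z=X_0-Y$, gives

$$
\mathrm W_2(\mu_t,\nu)-\kappa t=\|X_0+tV-Y\|-\kappa t\ \ge\ \frac{\langle V,X_0-Y\rangle}{\kappa}\ \ge\ I .
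$$

*Upper bound.* For every triple, the right inequality in (2) gives

$$
\mathrm W_2(\mu_t,\nu)-\kappa t\le\|X_0+tV-Y\|-\kappa t\ \le\ \frac{\langle V,X_0-Y\rangle}{\kappa}+\frac{R^2}{2\kappa t}.
$$

Taking the infimum over triples and combining the two bounds, we obtain

$$
I\ \le\ \mathrm W_2(\mu_t,\nu)-\kappa t\ \le\ I+\frac{R^2}{2\kappa t}.
$$

Since $I$ does not depend on $t$, the limit $B^\mu(\nu)$ exists and equals $I$, and (4) holds. This is true for every $\gamma^*\in\Pi_o(\mu_0,\mu_1)$, so taking the infimum over $\gamma^*$ gives (3). ∎

#### A.2.2 Proof of Corollary 2

Apply Proposition 2 with $\gamma^*$ the law of $(X_0,X_1)$. The term $\langle V,X_0\rangle$ depends only on $\gamma^*$, so

$$
\kappa B^\mu(\nu)=\langle V,X_0\rangle-\sup\ \langle V,Y\rangle ,
$$

where the supremum runs over the triples of Appendix A.2.1. For each of them, $(V,Y)$ couples $\rho$ and $\nu$, so $\langle V,Y\rangle\le\mathrm C(\rho,\nu)$. Equality holds when $Y$ is a partner of $V$. This proves (6) and the attainment of the infimum.

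If $X_1=\mathrm T(X_0)$, the triples are exactly $(X_0,\mathrm T(X_0),Y)$ with $(X_0,Y)$ any coupling of $\mu_0$ and $\nu$, which gives (7). If $\mu_0=\delta_{x_0}$, they are exactly $(x_0,X_1,Y)$ with $(X_1,Y)$ any coupling of $\mu_1$ and $\nu$, which gives (8). ∎

#### A.2.3 Proof of Corollary 3

Take $X_0=F_0^{-1}$ and $X_1=F_1^{-1}$ on $(0,1)$. By Corollary 1(ii), $V=F_1^{-1}-F_0^{-1}$ is non-decreasing. The pair $(V,F_\nu^{-1})$ is then optimal by (F2), so $\mathrm C(\rho,\nu)=\langle V,F_\nu^{-1}\rangle$. Substituting in (6) gives the result. ∎

#### A.2.4 Proof of Corollary 4

By (F3), we can take $X_0\sim\mu_0$ and $V=m_1-m_0+(A-I_d)(X_0-m_0)$. Then

$$
\langle V,X_0\rangle=(m_1-m_0)\cdot m_0+\operatorname{Tr}\big(\Sigma_0(A-I_d)\big),
$$

and $\rho=\mathcal N(m_1-m_0,S)$ with

$$
S=(A-I_d)\Sigma_0(A-I_d)=\Sigma_0-\Sigma_0A-A\Sigma_0+\Sigma_1 .
$$

By (5) and (F3),

$$
\mathrm C(\rho,\nu)=(m_1-m_0)\cdot m+\operatorname{Tr}\big((\Sigma^{\frac12}S\Sigma^{\frac12})^{\frac12}\big).
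$$

Substituting in (6) gives the result. ∎
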